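# Optimal tests on quantiles under a density ratio model with an unknown basis function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density ratio model (DRM) lets samples from linked populations share information, and it can sharpen inference on their quantiles considerably. The existing distribution theory requires the basis function of the model to be specified, whereas in applications it is unknown. In this article, we determine how much of the gain survives when the basis function is only assumed to have locally finite $p$-variation. This covers monotone functions, and Hölder functions of exponent $1/p$. We construct an empirical likelihood ratio test (ELRT) that needs neither the basis function nor its dimension, and we show that its statistic has a chi-square limit, locally uniformly over the model. At regular populations, such as the normal and the gamma, the test attains the best possible local power. That power is given by the classical semiparametric efficiency bound when $p<4$. In general, it is given by a larger tangent space, made of polynomials of degree $1+\lfloor p/4\rfloor$ in the tilting parameters. In particular, with $m+1$ samples and a scalar basis function, a valid test can improve on the separate-sample analysis if and only if $p<4(m-1)$.

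## 1. Introduction

Consider $m+1$ populations $G_0,\dots,G_m$ on the real line, with densities $g_0,\dots,g_m$, and one random sample from each. The density ratio model (DRM) of Anderson (1979) links them through

$$g_k(x)=\exp\{\theta_k+\beta_k^\top q(x)\}\,g_0(x),\qquad \theta_0=0,\ \beta_0=0. \tag{1}$$

Here $q:\mathbb R\to\mathbb R^d$ is the basis function, written without a constant component.

Inference is well understood when $q$ is given. Chen and Liu (2013) showed that empirical likelihood (EL) quantile estimators are more efficient than sample quantiles. Zhang, Zhu and Chen (2021) proved that the EL ratio test (ELRT) on quantiles has a chi-square limit. Later work covers estimating equations (Yuan, Li and Wu, 2022), unbalanced samples (Zhang and Chen, 2023), and the bootstrap (Zhuang, Yang and Chen, 2025).

As Zhang, Zhu and Chen point out in their data analysis, the correct $q$ is not available in practice. A wrong choice causes bias (Fokianos and Kaimi, 2006). One remedy is to place $q$ in a parametric family (Chang et al., 2026). Zhang and Chen (2022) instead estimate $q$ nonparametrically by principal components. They prove consistency of the estimated basis and study the resulting quantile estimators by simulation. To our knowledge, neither a valid test that exploits such an estimate nor the limit of its efficiency is known.

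This paper supplies both. We define explicit covariance matrices $\Omega_0\le\Omega_1\le\cdots\le\Omega_m$. The first is the efficiency bound for a known basis, the second is the semiparametric bound for an unknown basis, and the last belongs to the sample quantiles. Suppose that a test must hold its level over bases of finite $p$-variation. We prove that its best local power at regular populations is governed by $\Omega_{J(p)}$, where

$$J(p)=1+\lfloor p/4\rfloor ,$$

and we construct an ELRT with this power. On the Hölder scale, the answer changes at the exponents $1/4,1/8,1/12,\dots$, although the rate is always $n^{-1/2}$. The reason is that undetectable oscillations of $q$ add their cumulant generating function, evaluated at $\beta_k$, to $\log g_k$. Exactly the cumulants of order at most $J(p)$ can be large enough to matter.

Several of our tools have earlier sources. Ritov and Bickel (1990) showed that information bounds may be unattainable. The exponent $1/4$ is familiar from the estimation of nonlinear functionals, where it marks a change of rate (Birgé and Massart, 1995; Robins et al., 2008). The polynomial directions created by local mixing appear in Marriott (2002). Our lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with the chi-square method for mixtures (Ingster and Suslina, 2003). Our test uses a bias correction of the type in Grassberger (1988), EL with estimated nuisance functions (Hjort, McKeague and Van Keilegom, 2009), and a preliminary smoothness test in the spirit of Bull and Nickl (2013).

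Section 2 states the problem and describes the test. Section 3 gives its limiting distribution, and Section 4 establishes its optimality. The proofs are in Appendices A and B.

## 2. Research problem and proposed test

Let $\{x_{kj}:1\le j\le n_k\}$, $k=0,\dots,m$, be independent i.i.d. samples from (1). Put $n=\sum n_k$ and $\rho_k=n_k/n$. We write $P=(\theta,\beta,q,g_0)$ for the model. For $r$ in a set $I\subseteq\{0,\dots,m\}$ of size $l$, let $\xi_r$ be the $\tau_r$ quantile of $G_r$, with $0<\tau_r<1$. Write $\xi(P)=(\xi_r)_{r\in I}$. We wish to test

$$H_0:\xi(P)=\xi^*$$

without knowing $q$ or $d$.

Fix $p\ge1$. The $p$-variation of $q$ on an interval is the supremum of $\{\sum_i|q(x_i)-q(x_{i-1})|^p\}^{1/p}$ over finite increasing sequences in that interval. For $L\ge1$, let $\mathcal P_p(L)$ consist of the models that satisfy the following bounds.

* For all $k$, $|\theta_k|+|\beta_k|\le L$ and $\mathbb E_k\exp\{|q(X)|/L\}\le L$.
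* On each $[-M,M]$ with $M\ge1$, the supremum norms of $q$ and $\log g_0$, their Hölder constants of exponent $1/L$, and the $p$-variation of $q$ are at most $Le^{LM}$.

The test will use $p$ but not $L$. The normal family belongs to such a class, as does the gamma family on the logarithmic scale.

A sequence $P_n$ is *admissible* at $P$ if it eventually lies in one class $\mathcal P_p(L)$ and its components $(\theta,\beta,q,g_0)$ converge pointwise to those of $P$. Let $T_n(\xi^*)\in[0,1]$ be a test of $H_0$ for each $\xi^*$. We call $T_n$ *valid* at level $\alpha$ if

$$\limsup \mathbb E_{P_n}T_n(\xi(P_n))\le\alpha$$

along every admissible sequence. This is the usual requirement of locally uniform coverage for the associated confidence regions. We call $T_n$ *unbiased* if $\liminf\mathbb E_{P_n}T_n(\xi(P_n)+y/\sqrt n)\ge\alpha$ for all such sequences and all $y\in\mathbb R^l$.

We need some notation. Let $e_r$ be the $r$th unit vector of $\mathbb R^{m+1}$, and put

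$$\varphi^r(x;\xi)=\rho_r^{-1}\{1(x\le\xi_r)-\tau_r\}\,e_r,\qquad \varphi_k=(\varphi^r_k)_{r\in I}.$$

Let $\Pi_J(\beta)\subseteq\mathbb R^{m+1}$ be the space of vectors $(S(\beta_0),\dots,S(\beta_m))^\top$, where $S$ is a polynomial of degree at most $J$. Let the columns of $Z$ be an orthonormal basis of $\Pi_J(\beta)^\perp$. For a positive diagonal matrix $D$, define

$$K_J(\beta,D)=Z(Z^\top D^{-1}Z)^{-1}Z^\top ,$$

with $K_J=0$ if $\Pi_J(\beta)=\mathbb R^{m+1}$. Then $D^{-1}K_J$ is the $D$-orthogonal projection with kernel $\Pi_J(\beta)$, so

$$0\le K_J\le D,\qquad K_JD^{-1}K_J=K_J. \tag{2}$$

The test rests on one observation. If $a(x)\perp\Pi_1(\beta)$ for all $x$ and $\int a=0$, then (1) gives $\sum_k\int a_k\log g_k=0$. An estimate of this quantity is therefore a control variate for the empirical distribution functions. Requiring $a(x)\perp\Pi_J(\beta)$ protects it against oscillations of $q$.

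Choose integers $M=M_n\to\infty$ with $M=o(\log\log n)$, and put $\kappa=\exp(\sqrt{\log n})$. Choose integer powers of two $b\asymp1/\log n$ and $h\asymp\kappa/n$. Divide $[-M,M]$ into *cells* $\mathcal C_c$ of width $b$, and each cell into *bins* $A$ of width $h$. Steps 1 to 4 define a statistic for a given degree $J\ge1$, and Step 5 chooses the degree.

**Step 1: log-densities.** Let $N_{kA}$ count the observations of sample $k$ in $A$, and let $H(N)=\sum_{i=1}^N1/i$. Put

$$\hat\eta_{kc}=\frac hb\sum_{A\subset\mathcal C_c}\{H(N_{kA})-H(n_k)-\log h\},\qquad \hat g_{kc}=\exp(\hat\eta_{kc}).$$

**Step 2: basis.** This step is a version of the method of Zhang and Chen (2022). Let $\hat\omega_c=\hat g_{0c}/\sum_{c'}\hat g_{0c'}$. Let $Y_c$ be the vector $(\hat\eta_{kc}-\hat\eta_{0c})_k$ minus its $\hat\omega$-weighted mean over cells. Let the columns of $\hat B$ be orthonormal eigenvectors of $\hat\Sigma=\sum_c\hat\omega_cY_cY_c^\top$ for the eigenvalues exceeding $1/\log n$. Denote the rows of $\hat B$ by $\hat\beta_k^\top$, and put $\hat q_c=\hat B^\top Y_c$ and $\hat Q_c=(1,\hat q_c^\top)^\top$.

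**Step 3: control variate.** Let $\hat K_c=K_J(\hat\beta,\operatorname{diag}\{\rho_k\hat g_{kc}\})$. Let $\hat\varphi^r_c$ be the average of $\varphi^r(x;\tilde\xi)$ over the interval $\mathcal C_c$, where $\tilde\xi$ is the vector of sample quantiles. Let the matrix $\hat\Theta^r$ minimize $\sum_c(\hat\varphi_c^r-\Theta\hat Q_c)^\top\hat K_c(\hat\varphi_c^r-\Theta\hat Q_c)$. Put

$$\hat a^r_c=\hat K_c(\hat\varphi^r_c-\hat\Theta^r\hat Q_c),\qquad \Delta_r=b\sum_c\sum_k\hat a^r_{kc}\,\hat\eta_{kc}.$$

**Step 4: empirical likelihood.** Let $\hat u_k(x)=(\hat a^r_{kc})_{r\in I}/(\rho_k\hat g_{kc})$ on $\mathcal C_c$, and let $\hat u_k=0$ outside $[-M,M]$. Let $\bar u=n^{-1}\sum_{k,j}\hat u_k(x_{kj})$. Define

$$v_{kj}(\xi)=\varphi_k(x_{kj};\xi)-\hat u_k(x_{kj})+\bar u-\Delta,$$

$$R_{n,J}(\xi)=-2\sup\Big\{\sum_{k,j}\log(n\pi_{kj}):\ \pi_{kj}>0,\ \sum_{k,j}\pi_{kj}=1,\ \sum_{k,j}\pi_{kj}v_{kj}(\xi)=0\Big\}.$$

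We write $\bar v(\xi)$ for the mean of the $v_{kj}(\xi)$.

**Step 5: roughness check.** Before Step 1, set aside $\lfloor n_k/\log n\rfloor$ observations from each sample. They form a vanishing fraction, so we keep the notation $n_k$ for the remaining sizes. For each power of two $w\in[n^{-2},h]$, divide $[-M,M]$ into intervals $A$ of width $w$. Let $e_A$ be the Haar function equal to $\pm w^{-1/2}$ on the two halves of $A$. Let $\hat{\mathcal E}_k(w)$ be the average of $\sum_Ae_A(x)e_A(x')$ over distinct pairs $x,x'$ set aside from sample $k$. The check *passes* if

$$\hat{\mathcal E}_k(w)\le t_w:=\kappa/(n\sqrt w)\quad\text{for all }k\text{ and }w.$$

The ELRT statistic is $R_n=R_{n,J(p)}$ if the check passes. Otherwise it is $R_n=R_{n,J^\sharp}$, where $J^\sharp=\max\{1,\lfloor p/2\rfloor\}$. For $p<6$ the two degrees agree and the check can be omitted.

## 3. Asymptotic properties of $R_n$ and related quantities

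### 3.1 A chain of covariance matrices

In quantities attached to a fixed $P$, $\rho_k$ denotes the limiting proportion and $\varphi^r=\varphi^r(\cdot\,;\xi(P))$. Put

$$Q=(1,q^\top)^\top,\qquad D(x)=\operatorname{diag}\{\rho_kg_k(x)\},\qquad K(x)=K_J(\beta,D(x)).$$

We work in the Hilbert space of functions $f=(f_0,\dots,f_m)^\top$ with inner product $\langle f,f'\rangle=\int f^\top Df'\,dx$. Let $\mathcal T_J$ consist of the functions

$$f_k(x)=\Theta_kQ(x)+\sum_{|\gamma|\le J}\beta_k^\gamma\,s_\gamma(x). \tag{3}$$

Here $\gamma$ is a multi-index, the $s_\gamma$ are smooth with compact support, and the $\Theta_k$ are row vectors with $\Theta_0=0$.

Up to centring and closure, $\mathcal T_0$ is the tangent space of the DRM with known basis, and $\mathcal T_1$ is the tangent space with unknown basis. Let $\psi^r$ be the projection of $\varphi^r$ on the closure of $\mathcal T_J$. Define

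$$V_J=(\langle\psi^r,\psi^{r'}\rangle)_{r,r'\in I},\qquad \Gamma=\operatorname{diag}\{g_r(\xi_r)\},\qquad \Omega_J=\Gamma^{-1}V_J\Gamma^{-1}.$$

The spaces are nested, so $\Omega_J$ is nondecreasing in $J$. The projection can be computed by weighted least squares.

**Lemma 3.1.** *A function $u$ is orthogonal to $\mathcal T_J$ if and only if $D(x)u(x)\perp\Pi_J(\beta)$ almost everywhere and $\int DuQ^\top dx=0$. Moreover,*

$$\psi^r=\varphi^r-u^r,\qquad u^r=D^{-1}K(\varphi^r-\Theta^rQ),$$

*where $\Theta^r$ minimizes $\int(\varphi^r-\Theta Q)^\top K(\varphi^r-\Theta Q)\,dx$ over all $(m+1)\times(d+1)$ matrices. The minimum equals $\|u^r\|^2$.*

### 3.2 Asymptotic properties

Let $B$ be the matrix with rows $\beta_k^\top$. The following conditions are in force from now on.

**Conditions:**

(i) Each $n_k/n$ converges to a limit in $(0,1)$.

(ii) $P\in\mathcal P_p(L)$ for some $L$, and its densities are bounded.

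(iii) $\operatorname{Var}_0\,q(X)$ is positive definite and $B$ has rank $d$. For every $J$, the matrix $(\beta_k^\gamma)_{0\le k\le m,\,|\gamma|\le J}$ has full row rank or full column rank.

(iv) $V_0$ is positive definite.

We make two comments on these conditions.

1. Condition (iii) says that $d$ is the true dimension and that the $\beta_k$ are in general position. For $d=1$, it says that $q$ is not constant and the populations are distinct.
2. Condition (iv) holds if the $\xi_r$ are distinct, or if a component of $q$ is strictly monotone. Indeed, suppose $\sum c_r\varphi^r\perp\mathcal T_0$. By Lemma 3.1, $\sum c_rg_r(x)\{1(x\le\xi_r)-\tau_r\}=0$ almost everywhere, and $c_r\operatorname{Cov}_r\{1(X\le\xi_r),q(X)\}=0$ for each $r$. In either case all $c_r$ vanish.

The next three lemmas concern an admissible sequence $P_n$ in $\mathcal P_p(L)$, and we drop the index $n$ from its components. We write $\tilde O$ and $\tilde O_p$ for orders up to a fixed power of $(\log n)\exp(e^{LM})$, uniformly over cells. Every such power is $o(\kappa^{\nu})$ for every $\nu>0$.

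Let $g_{k,w}$ be the step function obtained by averaging $g_k$ over the intervals of width $w$. Let $\eta_{kc}$ be the average of $\log g_{k,h}$ over $\mathcal C_c$. The first lemma shows that the harmonic numbers remove the bias of the logarithm.

**Lemma 3.2.** *We have*

$$\hat\eta_{kc}-\eta_{kc}=\frac1{bn_k}\sum_j\frac{1(x_{kj}\in\mathcal C_c)}{g_{k,h}(x_{kj})}-1+\tilde O_p\{(n\kappa)^{-1/2}\}=\tilde O_p(n^{-1/2}).$$

The second lemma shows that the statistic of degree $J$ needs only a bound on one moment of the oscillation of $q$ within bins.

**Lemma 3.3.** *Let $J\ge1$. Suppose that for some $\nu>0$ there are functions $q^\circ$, constant on each bin, with*

$$\int_{-M}^M|q-q^\circ|^{J+1}dx=O(n^{-1/2-\nu}). \tag{4}$$

*Then, at $\xi=\xi(P_n)+y/\sqrt n$ with $y$ fixed,*

$$\sqrt n\,\bar v\xrightarrow{d}N(\Gamma y,V_J),\qquad R_{n,J}=n\,\bar v^\top V_J^{-1}\bar v+o_p(1).$$

*The same holds along any subsequence on which (4) holds.*

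The third lemma shows that the roughness check certifies (4) for the lower degree $J(p)$. We call $P$ *regular* if, for some $p_0\in[1,4)$ and some $L$, both $q$ and $\log g_0$ have $p_0$-variation at most $Le^{LM}$ on each $[-M,M]$. The normal and gamma examples above are regular.

**Lemma 3.4.**

*(a) The bound (4) always holds for $J=J^\sharp$.*

*(b) There is a set $\mathcal N$ of sample sizes such that (4) holds for $J=J(p)$ along $\mathcal N$, and the probability of passing the check tends to zero along its complement.*

*(c) If $P_n=P$ is regular, the check passes with probability tending to one.*

These lemmas lead to the first main result. We write $\chi^2_l(\lambda)$ for the noncentral chi-square distribution, and $c_\alpha$ for the upper $\alpha$ quantile of $\chi^2_l$.

**Theorem 3.5.** *Let $J=J(p)$.*

*(a) Along every admissible sequence, $R_n(\xi(P_n))\xrightarrow{d}\chi^2_l$. The test that rejects when $R_n(\xi^*)>c_\alpha$ is valid and unbiased.*

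*(b) If $P$ is regular, then under $P$,*

$$R_n(\xi(P)+y/\sqrt n)\xrightarrow{d}\chi^2_l(y^\top\Omega_J^{-1}y).$$

*When $l=1$, the signed root $\operatorname{sign}(\bar v)R_n^{1/2}$ has the limit $N(0,1)$ in (a), and $N(y/\sqrt{\Omega_J},1)$ in (b).*

Thus $\{\xi:R_n(\xi)\le c_\alpha\}$ is a confidence region with asymptotically exact coverage.

## 4. Power optimality and comparison

For $J\ge2$, the space $\mathcal T_J$ generally contains directions that are not scores of any smooth submodel of (1). The next lemma shows that mixtures of DRMs nevertheless reproduce all of them. For $f\in\mathcal T_J$, let $P_n^f$ be the law of the data when the densities are proportional to $g_k\exp(f_k/\sqrt n)$. Put

$$\dot\xi(f)=-\Gamma^{-1}(\langle f,\varphi^r\rangle)_{r\in I}.$$

**Lemma 4.1.** *Let $J=J(p)$, $f\in\mathcal T_J$ and $\delta>0$. For large $n$ there are sets $\mathcal S_n$ of DRMs, and priors on them, with the following properties.*

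*(a) Every sequence $P_n\in\mathcal S_n$ is admissible at $P$.*

*(b) Every member of $\mathcal S_n$ has quantiles exactly $\xi(P)+\dot\xi(f)/\sqrt n$.*

*(c) The mixture law of the data is within total variation distance $\delta+o(1)$ of $P_n^f$.*

This gives the second main result. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.2.** *Let $J=J(p)$, and let $T_n$ be any valid test. Put*

$$\pi(y)=\limsup_{n\to\infty}\mathbb E_P\,T_n(\xi(P)+y/\sqrt n).$$

*(a) For all $y$, $\pi(y)\le\Phi\{(y^\top\Omega_J^{-1}y)^{1/2}-z_\alpha\}$.*

*(b) If $l=1$ and $T_n$ is unbiased, then $\pi(y)\le\Pr\{\chi^2_1(y^2/\Omega_J)>c_\alpha\}$.*

*(c) If $\pi(y)=\Pr\{\chi_l^2(y^\top\Omega^{-1}y)>c_\alpha\}$ for all $y$, with $\Omega$ positive definite, then $\Omega\ge\Omega_J$.*

The two theorems match at every regular $P$. For one quantile, the one-sided ELRT is asymptotically most powerful among all valid tests, and the two-sided ELRT is most powerful among the valid unbiased tests. For several quantiles, no valid test with noncentral chi-square power has a larger noncentrality in any direction.

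The proof perturbs $q$ only by functions that are uniformly Hölder of exponent $1/p$. The bound therefore also applies to tests that are required to be valid only under such perturbations.

We next compare the ELRT with the separate-sample analysis, whose variance for one quantile is $\Omega_{\rm np}=\tau_r(1-\tau_r)/\{\rho_rg_r^2(\xi_r)\}$.

**Corollary 4.3.** *Let $I=\{r\}$. Then $\Omega_J<\Omega_{\rm np}$ if and only if $e_r\notin\Pi_J(\beta)$. When $d=1$,*

$$\Omega_{J(p)}<\Omega_{\rm np}\quad\text{if and only if}\quad p<4(m-1).$$

*If $d=1$ and $\beta_r$ is the smallest or the largest of the $\beta_k$, then $\Omega_0<\Omega_1<\cdots<\Omega_m=\Omega_{\rm np}$.*

Whenever $\Omega_0<\Omega_1$, no method of estimating the basis gives a valid test with the known-basis power. Nor can the choice of $p$ be left to the data, since a test that is valid for every $p$ is subject to the bound $\Omega_{\rm np}$. On the other hand, a monotone basis allows $p=1$, and the full semiparametric gain is then attained.

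The gain has a simple form when the populations are close. Fix $q$ and $G_0$, and shrink all the $\beta_k$ to zero by a common factor. The space $\Pi_J(\beta)$ does not change, and $D(x)\to g_0(x)\operatorname{diag}\{\rho_k\}$. Lemma 3.1 and dominated convergence give

$$\Omega_J/\Omega_{\rm np}\to\varrho^2+(1-\varrho^2)\,\mathrm{lev}_r .$$

Here $\varrho$ is the multiple correlation of $1(X\le\xi_r)$ with $q(X)$ under $G_0$, and $\mathrm{lev}_r$ is the $r$th diagonal entry of the $\rho$-weighted projection on $\Pi_J(\beta)$. These entries sum to $\dim\Pi_J(\beta)$. Table 1 evaluates the formula in one example.

**Table 1.** Limiting variance ratio for the 5th percentile, averaged over six close normal populations with $q(x)=x$. Here $\varrho^2=0.224$.

| Basis | known | $p<4$ | $4\le p<8$ | $8\le p<12$ | $12\le p<16$ | $p\ge16$ |
|---|---|---|---|---|---|---|
| $J$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
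| $\Omega_J/\Omega_{\rm np}$ | 0.35 | 0.48 | 0.61 | 0.74 | 0.87 | 1 |

At populations that are not regular, the ELRT remains valid, but we do not claim that it is optimal. The tuning sequences were chosen for the asymptotic theory, and their finite-sample performance is not studied here.

## Appendix A. Proofs of the results in Section 3

Throughout, $C$ denotes a constant that does not depend on $n$. Along an admissible sequence we use three facts.

* **(F1)** On $[-M,M]$, the functions $g_k$, $1/g_k$ and $|q|$ are $\tilde O(1)$. So are the $p$-variation of $q$ and the number of cells.
* **(F2)** The oscillations of $q$ and $\log g_k$ on any cell are at most $Ce^{LM}b^{1/L}=o(1)$.
* **(F3)** The functions $q$ and $g_k$ converge locally uniformly, by equicontinuity. Also, $\int_{|x|>t}(1+|q|^2)g_k\to0$ as $t\to\infty$, uniformly in $n$. This follows from Scheffé's lemma, the moment bound, and the Cauchy–Schwarz inequality.

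### A.1 Proof of Lemma 3.1

Orthogonality to all the terms $\beta_k^\gamma s_\gamma$ means that $Du\perp\Pi_J(\beta)$ almost everywhere. Orthogonality to the terms $\Theta_kQ$ means that rows $1,\dots,m$ of $\int DuQ^\top$ vanish. Row $0$ then vanishes too, because the entries of $Du$ sum to zero.

By (2), $\|u^r\|^2$ equals the stated minimum and is finite. We have $Du^r\perp\Pi_J(\beta)$, and the normal equations give $\int Du^rQ^\top=0$. Hence $u^r\perp\mathcal T_J$. Finally,

$$\varphi^r-u^r=\Theta^rQ+(\mathbb I-D^{-1}K)(\varphi^r-\Theta^rQ).$$

The last term takes values in $\Pi_J(\beta)$. Both terms are therefore orthogonal to every $u\perp\mathcal T_J$, and so lie in the closure of $\mathcal T_J$. ∎

### A.2 Proof of Lemma 3.2

Let $N\sim\operatorname{Bin}(n_k,\pi)$ and $\mu=n_k\pi$. From $H(N)=\int_0^1(1-t^N)(1-t)^{-1}dt$ and a change of variable,

$$\mathbb EH(N)=\int_{1-\pi}^1\frac{1-t^{n_k}}{1-t}\,dt=H(n_k)+\log\pi+\int_0^{1-\pi}\frac{t^{n_k}}{1-t}\,dt .$$

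The last integral is at most $e^{-\mu}/\pi$. For a bin $A$, put $\mu_A=n_kG_k(A)$. By (F1), $1/\mu_A=\tilde O(1/\kappa)$. Hence $\mathbb E\hat\eta_{kc}=\eta_{kc}+O(n^{-2})$.

It remains to bound the variance of

$$F=(h/b)\sum_{A\subset\mathcal C_c}\{H(N_{kA})-N_{kA}/\mu_A\}.$$

Let $N'\sim\operatorname{Bin}(n_k-1,\pi)$. Then $\mathbb E(N'+1)^{-1}\ge(1-e^{-\mu})/\mu$, and

$$\mathbb E\frac1{(N'+1)^2}\le\mathbb E\frac1{(N'+1)(N'+2)}+\mathbb E\frac3{(N'+1)(N'+2)(N'+3)}\le\frac1{\mu^2}+\frac3{\mu^3}.$$

Thus $\mathbb E\{(N'+1)^{-1}-\mu^{-1}\}^2\le4\mu^{-3}$. Deleting an observation that lies in $A$ changes $F$ by $(h/b)(N_{kA}^{-1}-\mu_A^{-1})$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}F\le4(h/b)^2\sum_{A\subset\mathcal C_c}\mu_A^{-2}=\tilde O\{1/(n\kappa)\}.$$

The sum $(h/b)\sum_AN_{kA}/\mu_A$ is the linear term in the lemma. It has mean one and variance $\tilde O(1/n)$. There are $\tilde O(1)$ cells, so the bounds are uniform over cells. ∎

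### A.3 Proof of Lemma 3.3

Put $\varepsilon=n^{-(1/2+\nu)/(J+1)}$ and $\delta_n=\varepsilon^2+n^{-1/2}$. Both are bounded by a negative power of $n$. Call a polynomial *graded* if it has only terms of degrees $2,\dots,J$, and its coefficients of degree $i$ are $\tilde O_p(\varepsilon^i)$. For $J=1$, the only graded polynomial is zero.

*Effect of binning.* Let $\mathbb E_A$ denote expectation under $G_0$ conditioned on the bin $A$, and let $q_A=\mathbb E_Aq$. By (1),

$$\log\frac{G_k(A)}{G_0(A)}=\theta_k+\beta_k^\top q_A+\log\mathbb E_A\exp\{\beta_k^\top(q-q_A)\}.$$

Expand the last term in cumulants up to order $J$. The coefficients of degree $i$ are at most $C\,\mathbb E_A|q-q_A|^i$. The remainder is a multiple of a cumulant of order $J+1$ under a tilted law, whose relative density is bounded by (F2). It is therefore at most $C\,\mathbb E_A|q-q_A|^{J+1}$.

By (4), (F1) and Jensen's inequality, the average of $\mathbb E_A|q-q_A|^i$ over the bins of a cell is $\tilde O(\varepsilon^i)$ for $i\le J+1$. Let $q_c$ be the average of $q_A$ over the cell. Then

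$$\eta_{kc}=\eta_{0c}+\theta_k+\beta_k^\top q_c+S_c(\beta_k)+\tilde O(\varepsilon^{J+1}), \tag{5}$$

where $S_c$ is graded.

*The estimated basis.* Let $\bar q=\sum\hat\omega_cq_c$. By (5) and Lemma 3.2,

$$Y_c=B(q_c-\bar q)+r_c .$$

The $k$th entry of $r_c$ is a graded polynomial evaluated at $\beta_k$, plus $\tilde O_p(n^{-1/2})$. In particular, $r_c=\tilde O_p(\delta_n)$. Hence $\hat\Sigma=B\Sigma_qB^\top+\tilde O_p(\delta_n)$, where $\Sigma_q$ is the weighted covariance of the $q_c$. By (F2) and (F3), $\Sigma_q$ converges in probability to $\operatorname{Var}_0\,q(X)$. With probability tending to one, Step 2 therefore keeps exactly $d$ eigenvalues, and they are bounded away from zero.

Let $\hat\Lambda$ be the diagonal matrix of these eigenvalues. The identity $\hat B=\hat\Sigma\hat B\hat\Lambda^{-1}$ gives

$$\hat B=B\,\Xi+\sum_c\hat\omega_c\,r_c\,\hat q_c^\top\hat\Lambda^{-1}$$

for a $d\times d$ matrix $\Xi$. The sum is $\tilde O_p(\delta_n)$ and $\hat B^\top\hat B=\mathbb I$. It follows that $\Xi$, $\Xi^{-1}$ and $(\hat B^\top B)^{-1}$ are $O_p(1)$.

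Let $\tilde\beta_k^\top$ be the rows of $\hat B\,\Xi^{-1}$, and let $\tilde q_c=\bar q+(\hat B^\top B)^{-1}\hat q_c$. Then

$$\tilde\beta_k=\beta_k+S(\beta_k)+\tilde O_p(n^{-1/2}),\qquad \tilde q_c=q_c+\tilde O_p(\delta_n), \tag{6}$$

where $S$ is a vector of graded polynomials. The weights in Step 3 are unchanged by invertible linear maps of $\hat\beta$ and invertible affine maps of $\hat q$. We may therefore compute them from $(\tilde\beta,\tilde q)$. Dropping the superscript $r$, we obtain

$$\hat a_c\perp\Pi_J(\tilde\beta),\qquad \sum_c\hat a_c\,(1,\tilde q_c^\top)=0. \tag{7}$$

*The weights.* Let $a_c$ be the nonrandom weights that Step 3 produces from $\beta$, $q_c$, $D_c=\operatorname{diag}\{\rho_ke^{\eta_{kc}}\}$ and $\xi(P_n)$. By Condition (iii), $Z$ can be chosen as a smooth function of $\beta$ near its limit. If $Z$ has no columns, all the weights vanish.

Otherwise, put $Q_c=(1,q_c^\top)^\top$. The normal equations for $Z^\top\Theta$ have the matrix

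$$b\sum_cQ_cQ_c^\top\otimes(Z^\top D_c^{-1}Z)^{-1}.$$

By (2), (F2) and (F3), it converges to the corresponding integral under $P$, which is positive definite by Condition (iii). The right side of the normal equations converges for the same reason. Thus $Z^\top\Theta$ converges to its value in Lemma 3.1, and $a_c=\tilde O(1)$.

The sample quantiles have error $O_p(n^{-1/2})$. By (6) and Lemma 3.2, all the inputs of Step 3 are then estimated with error $\tilde O_p(\delta_n)$. Consequently,

$$\hat a_c-a_c=\tilde O_p(\delta_n). \tag{8}$$

*The bias.* The error in $\tilde\beta$ may be much larger than $n^{-1/2}$, and here its graded form is essential. Put

$$\mu_i=\max_c\max_{|\gamma|=i}\Big|\sum_k\hat a_{kc}\beta_k^\gamma\Big|.$$

Each $\mu_i$ is $\tilde O_p(1)$. For $1\le|\gamma|=i\le J$, insert (6) into $\sum_k\hat a_{kc}\tilde\beta_k^\gamma=0$. Every term of $\{\beta+S(\beta)\}^\gamma$ other than $\beta^\gamma$ has degree $i+t$ for some $t\ge1$, and has a coefficient $\tilde O_p(\varepsilon^{t+1})$. Hence

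$$\mu_i\le\tilde O_p(1)\Big(n^{-1/2}+\sum_{t=1}^{J^2}\varepsilon^{t+1}\mu_{i+t}\Big).$$

Downward induction from $i=J$ gives

$$\mu_i=\tilde O_p(n^{-1/2}+\varepsilon^{J+2-i}),\qquad 1\le i\le J.$$

In particular, $\mu_1=\tilde O_p(n^{-1/2})$. By (5) and (7),

$$\begin{aligned}\sum_{c,k}\hat a_{kc}\eta_{kc}&=\sum_c\hat a_c^\top B(q_c-\tilde q_c)+\sum_{c,k}\hat a_{kc}S_c(\beta_k)+\tilde O_p(\varepsilon^{J+1})\\&=\tilde O_p(\delta_nn^{-1/2}+\varepsilon^{J+1})=o_p(n^{-1/2}).\end{aligned}\tag{9}$$

*The limit.* Define $u_{n,k}(x)=(a^r_{kc})_{r\in I}/\{\rho_kg_{k,h}(x)\}$ on $\mathcal C_c$, and zero elsewhere. Since $\sum_ca^r_c=0$, we have $\mathbb E_ku_{n,k}=0$. Equations (8) and (9) and Lemma 3.2 give

$$\Delta=n^{-1}\sum_{k,j}u_{n,k}(x_{kj})+o_p(n^{-1/2}).$$

The functions $u_{n,k}$ converge almost everywhere to $(u^r_k)_{r\in I}$. By (2) and (F2),

$$\sum_k\rho_kg_k|u_{n,k}|^2\le C(1+|q|^2)\sum_kg_k.$$

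Thus (F3) gives $\sum_k\rho_k\operatorname{Var}_k(\varphi_k-u_{n,k})\to V_J$. Also, $\sqrt n\sum_k\rho_k\mathbb E_k\varphi_k\to\Gamma y$. The summands are $\tilde O(1)$, so Lindeberg's theorem yields $\sqrt n\,\bar v\to N(\Gamma y,V_J)$.

By (8), Lemma 3.2 and (F2), $\hat u_k=\{1+o(1)\}u_{n,k}+o_p(1)$ uniformly in $x$. Hence $\bar u=o_p(1)$, $\max|v_{kj}|=\tilde O_p(1)$, and $n^{-1}\sum v_{kj}v_{kj}^\top\to V_J$ in probability. It follows that

$$\sum_{k,j}\log(1+n^{-1/2}t^\top v_{kj})=\sqrt n\,t^\top\bar v-\tfrac12t^\top V_Jt+o_p(1),$$

uniformly for bounded $t$. The left side is concave. With probability tending to one, it therefore has an interior maximizer, which is $O_p(1)$. By Lagrange duality for the EL (Owen, 2001), its maximum is $R_{n,J}/2$. This proves the expansion. ∎

### A.4 Proof of Lemma 3.4

Suppose a function has $p$-variation $\tilde O(1)$ on $[-M,M]$, and let $\operatorname{osc}_A$ be its oscillation on an interval $A$ of the partition of width $w$. Then $\sum_A\operatorname{osc}_A^p=\tilde O(1)$, and Hölder's inequality gives

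$$\sum_Aw\operatorname{osc}_A^{\,i}=\tilde O(w^{\min(i/p,1)}). \tag{10}$$

Part (a) follows, because $(J^\sharp+1)/p>1/2$ and $h=n^{-1+o(1)}$.

The statistic $\hat{\mathcal E}_k(w)$ is a $U$-statistic with mean

$$\mathcal E_k(w)=\int_{-M}^M(g_{k,w/2}-g_{k,w})^2dx.$$

Its kernel has second moment $\tilde O(1/w)$. The conditional mean of the kernel given one argument has second moment $\tilde O\{\mathcal E_k(w)\}$. Its variance is thus $\tilde O\{\mathcal E_k(w)/n+1/(n^2w)\}$. Apply Chebyshev's inequality and a union bound over the $O(\log n)$ widths. With probability $1-\tilde O(1/\kappa)$,

$$|\hat{\mathcal E}_k(w)-\mathcal E_k(w)|\le\{\mathcal E_k(w)+t_w\}/4\quad\text{for all }k,w. \tag{11}$$

If $P$ is regular, apply (10) to $g_k$ with $p_0$ in place of $p$. This gives $\mathcal E_k(w)=o(n^{-1/2})=o(t_w)$ uniformly for $w\le h$. Part (c) now follows from (11).

For $p<4$, part (b) follows from (a). Let $p\ge4$, and let $\mathcal N$ be the set of $n$ for which $\mathcal E_k(w)\le2t_w$ for all $k$ and all the widths in Step 5. Outside $\mathcal N$, the check fails on the event (11).

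Now let $n\in\mathcal N$. Put $i=J(p)+1$, so that $2<i\le p$ and $i>1+p/4$. Define

$$W_w=\big(\log(g_{k,w}/g_{0,w})\big)_k,\qquad X_w=W_{w/2}-W_w.$$

On an interval $A$ of width $w$, both $W_w$ and $W_{w/2}$ are within $C\operatorname{osc}_A(q)$ of $\theta+Bq$. Hence (10) and (F1) give

$$\int|X_w|^p=\tilde O(w),\qquad \int|X_w|^i=\tilde O(w^{i/p}),\qquad \int|X_w|^2=\tilde O(t_w),$$

where the last bound holds for $n^{-2}\le w\le h$.

Write $w=n^{-t}$ and $t^*=2p/(p+4)\in[1,2)$. For $t\ge t^*$, the middle bound is $\tilde O(n^{-ti/p})$, and

$$ti/p\ge2i/(p+4)>1/2.$$

For $1-o(1)\le t\le t^*$, interpolate between the other two bounds. With $\lambda=(p-i)/(p-2)\in[0,1)$,

$$\int|X_w|^i\le n^{-\lambda(1-t/2)-(1-\lambda)t+o(1)}.$$

The function $\lambda(1-t/2)+(1-\lambda)t$ is affine in $t$. It equals $1-\lambda/2$ at $t=1$ and $2i/(p+4)$ at $t=t^*$. Both values exceed $1/2$.

Finally, $\theta+Bq-W_h=\sum_{w\le h}X_w$. There are $O(\log n)$ widths with $t\le t^*$, and the bounds for the remaining widths decrease geometrically. Minkowski's inequality gives (4) with $q^\circ=(B^\top B)^{-1}B^\top(W_h-\theta)$. ∎

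### A.5 Proof of Theorem 3.5

The check is independent of $R_{n,J(p)}$ and $R_{n,J^\sharp}$, because it uses separate observations. The law of $R_n$ is therefore a mixture of their two laws. Along $\mathcal N$, Lemma 3.3 applies to both components. Along the complement, it applies to the second, and the weight of the first tends to zero.

Each relevant component has the limit $\chi^2_l$ at $y=0$, and a noncentral $\chi^2_l$ limit at other $y$. This proves (a). If $P$ is regular, Lemma 3.4(b) and (c) show that all large $n$ lie in $\mathcal N$, and that $R_n=R_{n,J(p)}$ with probability tending to one. This proves (b). The same argument applies to the signed root. ∎

## Appendix B. Proofs of the optimality results

Since $V_0$ is positive definite, we can fix $f^1,\dots,f^l\in\mathcal T_0$ such that the matrix $(\langle f^i,\varphi^r\rangle)$ is invertible.

### B.1 Proof of Lemma 4.1

Write $f$ as in (3), and put $\varepsilon=a_0n^{-1/(2J)}$ for a large constant $a_0$. We first construct a random function $\zeta:\mathbb R\to\mathbb R^d$ with three properties. It satisfies $|\zeta|\le C\varepsilon$. Its Hölder constant of exponent $1/p$ is bounded. Finally, uniformly in $x$,

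$$\mathbb E\,e^{\beta_k^\top\zeta(x)}=m_k\Big\{1+n^{-1/2}\sum_{1\le|\gamma|\le J}\beta_k^\gamma s_\gamma(x)+O(\varepsilon n^{-1/2})\Big\}, \tag{12}$$

where the $m_k=1+O(\varepsilon)$ do not depend on $x$.

For $J=1$, take the nonrandom function $\zeta=n^{-1/2}(s_\gamma)_{|\gamma|=1}$. Now let $J\ge2$.

*Matching the moments.* For $U$ in the torus $(\mathbb R/\mathbb Z)^d$, put $F(U)=(\cos2\pi U^{(i)})_{i\le d}$ and

$$F_t(U)=F(U)+\sum_{1\le|\gamma|\le J}t_\gamma\,(\nabla z^\gamma)\big|_{z=F(U)}.$$

Let $U$ be uniform, and consider the map $t\mapsto(\mathbb EF_t^\gamma-\mathbb EF^\gamma)_{1\le|\gamma|\le J}$. Its Jacobian at zero is the Gram matrix of the gradients $\nabla z^\gamma$ under the law of $F$. This matrix is positive definite, because a polynomial whose gradient vanishes on $[-1,1]^d$ is constant. The map therefore has a smooth inverse near zero.

Let $t(x)$ be the value of this inverse at the vector with entries $\gamma!\,n^{-1/2}\varepsilon^{-|\gamma|}s_\gamma(x)$. These entries are at most $Ca_0^{-J}$ in absolute value for large $n$. Hence $t(x)$ is well defined when $a_0$ is large, and it is uniformly Lipschitz. A Taylor expansion shows that $\varepsilon F_{t(x)}(U)$ satisfies (12), with $m_k=\mathbb E\exp\{\varepsilon\beta_k^\top F(U)\}$.

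*A continuous random phase.* Let $w=w_0n^{-2}\varepsilon^{-4}$ for a small constant $w_0$. Since $J\ge2$, we have $w=O(1/n)$. Take independent uniform points $U_i$, $i\in\mathbb Z$, in the torus. For $iw\le x\le(i+1)w$, put

$$U(x)=U_i+(x/w-i)\operatorname{frac}(U_{i+1}-U_i)\pmod 1,$$

where the fractional part is taken coordinatewise. The point $U_i$ is independent of $U_{i+1}-U_i$ modulo one. Thus $U(x)$ is exactly uniform at every $x$, and

$$\zeta(x)=\varepsilon F_{t(x)}(U(x))$$

satisfies (12).

This function is bounded by $C\varepsilon$ and has Lipschitz constant at most $C\varepsilon/w$. Its Hölder constant of exponent $1/p$ is therefore at most

$$C\varepsilon w^{-1/p}\asymp n^{\{4(J-1)-p\}/(2Jp)}.$$

This is bounded because $4(J-1)\le p$.

*The mixture is nearly undetectable.* Define

$$\lambda_k=m_k^{-1}g_k\exp\{n^{-1/2}(\Theta_kQ+s_0)+\beta_k^\top\zeta\},\qquad \bar\lambda_k=\mathbb E\lambda_k,\qquad \sigma_k=\lambda_k/\bar\lambda_k-1.$$

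Then $\mathbb E\sigma_k(x)=0$ and $|\sigma_k|\le C\varepsilon$. By (12), uniformly in $x$,

$$\bar\lambda_k=g_k\exp\{n^{-1/2}f_k+O(\varepsilon n^{-1/2})\}. \tag{13}$$

When $J=1$, we have $\sigma_k=0$. When $J\ge2$, compare the mixture of independent Poisson processes of intensities $2n_k\lambda_k$ with the processes of intensities $2n_k\bar\lambda_k$. Let $\sigma'$ be an independent copy of $\sigma$. The exponential formula for Poisson processes gives the chi-square divergence as

$$1+\chi^2=\mathbb E\exp\Big(\sum_k2n_k\int\bar\lambda_k\sigma_k\sigma_k'\,dx\Big).$$

Split the exponent into the contributions $X_i$ of the intervals $A_i=[iw,(i+1)w]$. Each has mean zero, and $|X_i|\le Cn\varepsilon^2\sum_k\int_{A_i}\bar\lambda_k$. The $X_i$ with even indices are independent, as are those with odd indices. The Cauchy–Schwarz inequality and Hoeffding's lemma give

$$1+\chi^2\le\exp\Big(\sum_i\|X_i\|_\infty^2\Big)\le\exp\Big(Cn^2\varepsilon^4w\sum_k\int\bar\lambda_k^2\Big)\le e^{Cw_0}.$$

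The last step uses the boundedness of the $g_k$, and $C$ does not depend on $w_0$. Choose $w_0$ so that $e^{Cw_0}-1\le\delta^2$.

The masses $\int\lambda_k$ and $\int\bar\lambda_k$ tend to one uniformly. With probability tending to one, the $k$th process thus has at least $n_k$ points. Selecting $n_k$ of them at random gives an i.i.d. sample from the normalized intensity, and this operation cannot increase total variation distance.

By (13), the normalized $\bar\lambda_k$ are at squared Hellinger distance $o(1/n)$ from the densities defining $P_n^f$. Hence the mixture of samples from the normalized $\lambda_k$ is within $\delta+o(1)$ of $P_n^f$.

*Exact DRMs with exact quantiles.* Put $\xi_n=\xi(P)+\dot\xi(f)/\sqrt n$ and

$$\Psi_r=\int\{1(x\le\xi_{n,r})-\tau_r\}\lambda_r\,dx.$$

By (13) and the definition of $\dot\xi$, we have $\mathbb E\Psi_r=o(n^{-1/2})$. For $J\ge2$, the decomposition over the $A_i$ gives $\operatorname{Var}\Psi_r\le C\varepsilon^2w=o(1/n)$. For $J=1$, the variance is zero. We may therefore condition the prior on an event, of probability tending to one, on which $\Psi=o(n^{-1/2})$ uniformly. This changes the mixture by $o(1)$.

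For $t\in\mathbb R^l$ with $|t|\le n^{-1/2}$, use (3) to write

$$n^{-1/2}(\Theta_kQ+s_0)+\sum_it_if_k^i=\text{const}_k+b_k(t)^\top q+s(\cdot\,;t).$$

Here $b_0(t)=0$, and $s(\cdot\,;t)$ is smooth with compact support. Define densities by

$$g_k^{t}\ \propto\ g_0\,e^{s(\cdot\,;t)}\exp\big[\{\beta_k+b_k(t)\}^\top(q+\zeta)\big]\ \propto\ \lambda_k\exp\Big\{\sum_it_if^i_k+b_k(t)^\top\zeta\Big\}.$$

They form a DRM with basis function $q+\zeta$.

Define $\Psi_r(t)$ like $\Psi_r$, with $\lambda_r$ replaced by the last expression. Then $\Psi(0)=\Psi+O(\varepsilon n^{-1/2})$. The derivative of $\Psi(t)$ converges to the invertible matrix $(\langle f^i,\varphi^r\rangle)$, uniformly in $t$ and $\zeta$. By the contraction principle, $\Psi(t)$ has a zero $t(\zeta)$ that is measurable in $\zeta$ and uniformly $o(n^{-1/2})$.

Let $\mathcal S_n$ consist of the models $g^{t(\zeta)}$. They satisfy (b). Each is at squared Hellinger distance $o(1/n)$ from the normalized $\lambda_k$, uniformly in $\zeta$, which proves (c).

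For (a), note that $\zeta$ tends to zero uniformly and has a bounded Hölder constant of exponent $1/p$. Its $p$-variation on $[-M,M]$ is thus at most $CM^{1/p}$. The perturbations of $\theta$ and $\beta$ tend to zero, as does the smooth perturbation of $\log g_0$. All the bounds defining $\mathcal P_p(L)$ therefore hold after $L$ is enlarged. ∎

### B.2 Proof of Theorem 4.2

Fix $y\ne0$, since the case $y=0$ follows from validity. Write $T_n$ for $T_n(\xi(P)+y/\sqrt n)$.

In the closure of $\mathcal T_J$, the smallest squared norm of a solution of $\dot\xi(f)=y$ is $y^\top\Omega_J^{-1}y$. Approximate this solution from $\mathcal T_J$, and correct the approximation with $f^1,\dots,f^l$. We obtain $f\in\mathcal T_J$ with $\dot\xi(f)=y$ and $\|f\|^2$ arbitrarily close to $y^\top\Omega_J^{-1}y$.

Apply validity to a nearly worst member of $\mathcal S_n$ in Lemma 4.1, and then let $\delta\to0$. This gives

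$$\limsup\mathbb E_{P_n^f}T_n\le\alpha. \tag{14}$$

The family $\{P_n^{tf}:t\in\mathbb R\}$ is locally asymptotically normal, with information

$$\iota^2=\sum_k\rho_k\operatorname{Var}_kf_k\le\|f\|^2.$$

Take a subsequence that realizes $\pi(y)$ and along which $T_n$ and the central sequence converge jointly. By Le Cam's third lemma, $\mathbb E_{P_n^{tf}}T_n$ converges for every $t$ to the power of a test based on one observation from $N(t\iota,1)$; see van der Vaart (1998, Chapter 15).

By (14), this test has level $\alpha$ for the hypothesis $t=1$. Its power at $t=0$ is $\pi(y)$. The Neyman–Pearson lemma gives $\pi(y)\le\Phi(\iota-z_\alpha)$, which proves (a).

If $T_n$ is unbiased, Lemma 4.1 applied to $tf$ shows that the limiting power is at least $\alpha$ for every $t$. The two-sided normal test is uniformly most powerful unbiased. Hence $\pi(y)\le\Pr\{\chi^2_1(\iota^2)>c_\alpha\}$, which proves (b).

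For (c), replace $y$ by $ty$ and let $t\to\infty$. By assumption,

$$-2t^{-2}\log\{1-\pi(ty)\}\to y^\top\Omega^{-1}y.$$

By (a), this limit is at most $y^\top\Omega_J^{-1}y$. Thus $\Omega^{-1}\le\Omega_J^{-1}$. ∎

### B.3 Proof of Corollary 4.3

By Lemma 3.1, $V_J=\|\varphi^r\|^2-\|u^r\|^2$. If $e_r\in\Pi_J(\beta)$, then $K\varphi^r=0$ and so $u^r=0$. Otherwise $u^r$ is continuous except for the nonzero jump $-\rho_r^{-1}D^{-1}(\xi_r)K(\xi_r)e_r$ at $\xi_r$, and so $\|u^r\|>0$.

Let $d=1$. A nonzero polynomial that vanishes at $m$ distinct points has degree at least $m$. Together with Lagrange interpolation, this shows that $e_r\in\Pi_J(\beta)$ if and only if $J\ge m$. The inequality $J(p)<m$ is equivalent to $p<4(m-1)$.

Finally, suppose $V_J=V_{J+1}$ for some $J<m$. The two projections $\psi^r$ then agree, and so do their jumps at $\xi_r$. Hence $e_r$ has the same $D(\xi_r)$-orthogonal projection on $\Pi_J(\beta)$ and on $\Pi_{J+1}(\beta)$. This means that $\beta_r$ is a zero of the orthogonal polynomial of degree $J+1$ for the masses $\rho_kg_k(\xi_r)$ at the points $\beta_k$. All the zeros of that polynomial lie strictly between $\min\beta_k$ and $\max\beta_k$. Thus $\beta_r$ is neither the smallest nor the largest. ∎
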